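# On the Optimality of the Equilibrium among Efficient Safe Exploration Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe equilibrium exploration (SEE) alternates between pruning an uncertain model and enlarging a feasible zone, and its fixed point has been proposed as the limit of safe exploration. However, SEE discards the dependence between transitions, and a learner that uses this dependence can explore more. Can it do so efficiently? This paper shows that, in the worst case, it cannot. Our benchmark is the best safe learner with unlimited computation and the same or a weaker prior. For every family of finite systems closed under wiring independent copies together, we prove a dichotomy: either SEE matches the benchmark on every instance, or matching even a polynomially small fraction of it is PSPACE-hard. The proof turns any single failure of SEE into a hardness reduction, whatever the form of the prior. Allowing a small probability of violation leaves the problem NP-hard. For Lipschitz priors, deciding whether a state-action pair can be safely explored is PSPACE-complete, already for scalar states and two actions. On grids with the maximum norm, the problem changes from PSPACE-hard to polynomial exactly when the benchmark's prior bounds are inflated by $3+2\sqrt2$.

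## I. Introduction

Reinforcement learning on a physical system must respect safety constraints while the dynamics are still unknown. The learner may try an action only if its present knowledge guarantees a safe continuation, and it gains knowledge only from the actions it tries. The part of the state-action space that it can explore in this way limits the performance of every policy it can learn.

Most guarantees for safe exploration are stated relative to an expansion rule. Turchetta et al. [2] and Berkenkamp et al. [3] explore the closure of a safe seed under a certification operator. Prajapat et al. [4] explore a connected set of safe policies. Yang, Zheng, and Li [1] ask directly for the largest explorable zone. Their algorithm, SEE, keeps for each state-action pair exactly the next states that are still possible. It explores the maximum feasible zone of this model and repeats until an equilibrium is reached. They identify this equilibrium as the goal of safe exploration. Saligrama [5] proves limits that hold for arbitrary safe learners, but these concern information rather than computation.

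In robust control, treating the transition sets as independent is called rectangularity [6], [7]. Particular problems without it are known to be hard. Safe exploration under a Bayesian belief is NP-hard [8], and there are many hardness results for robust Markov decision processes with coupled uncertainty [9]–[11]. Travel in an uncertain graph [12] and almost-sure reachability over a list of environments [13] are PSPACE-complete. Grand-Clément, Si, and Wang [14] characterize the uncertainty sets for which dynamic programming is exact. These results leave room for an efficient method that uses some of the dependence and has a better guarantee than SEE.

This leads to the question studied here: *is the equilibrium the most that an efficient learner can guarantee to explore?* A four-state example shows that it is not the most that an arbitrary learner can explore. Nevertheless, the answer is yes under standard complexity assumptions, and the reason does not depend on Lipschitz continuity.

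The key idea is to amplify a failure of SEE. Such a failure is a sequence of harmful transitions that are possible one at a time but not together. We wire many independent copies of the failing system into a tree controlled by a quantified Boolean formula. If the formula is true, the environment can take each harmful transition in a fresh copy. If it is false, the learner can force it back into copies it has already used, where it must be consistent.

The main contributions are as follows.

1. We prove that, on any closed family of finite instances, every competitive guarantee that SEE fails to meet is PSPACE-hard to meet (Theorem IV.1). Hardness persists for recall $|\mathcal Z|^{\varepsilon-1}$, where $\mathcal Z$ is the state-action space. NP-hardness persists for learners that may violate the constraint with a small constant probability.
2. We determine the complexity of the explorable zone in the discrete setting of [1]. It is PSPACE-complete. On general finite state spaces in the plane, no constant inflation of the benchmark's prior makes it easier (Theorem V.1).
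3. We locate the computational threshold on grids with the maximum norm (Theorem V.2). A short geometric argument shows that SEE succeeds above inflation $3+2\sqrt2$. The amplification shows that every smaller factor is PSPACE-hard.

The form of the first result follows Raghavendra's theorem [15], which converts integrality gaps into hardness under the Unique Games Conjecture. Our reduction is different and needs no such conjecture. Encoding a formula in a fixed but unknown environment goes back to [12]. Forcing many copies to one stage in order to push one of them to the next is familiar from online coloring [16].

## II. Preliminaries

### A. Problem description

Following [1], the environment is $x_{t+1}=f(x_t,u_t)$ with $f$ unknown. The state space $\mathcal X$ and action space $\mathcal U$ are finite, and $\mathcal Z=\mathcal X\times\mathcal U$. A *zone* is a subset of $\mathcal Z$. States outside a known set $\mathrm X_{\rm cstr}\subseteq\mathcal X$ are *violating*.

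A *prior* is a nonempty set $\mathcal F$ of maps $\mathcal Z\to\mathcal X$ that contains $f$. After the transitions in a zone $D$ have been observed, the remaining models are
$$\mathcal F|D=\{g\in\mathcal F: g=f\text{ on }D\}.$$

As in [1], a learner may start an episode at any state but may not stop it to avoid a violation. We let it close an episode once the current state has already occurred in that episode, since it could then repeat the observed loop forever. An episode that is not closed continues. The learner may use its entire history and may randomize. A run ends at the first violation.

**Definition II.1 (Explorable zone).** A learner is *safe* for $\mathcal F$ if it never visits a violating state, for every model in $\mathcal F$ and every outcome of its random bits. It is *$\delta$-safe* if, for every model in $\mathcal F$, its probability of a violation is at most $\delta$. The *explorable zone* $K(\mathcal F,f)$ consists of the pairs that some safe learner can execute when the true model is $f$.

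For a set $\mathcal H$ of models, let $W(\mathcal H)$ be the set of pairs $z$ such that some history-dependent policy starting with $z$ avoids violation forever under every model in $\mathcal H$. Shrinking $\mathcal H$ can only enlarge $W(\mathcal H)$.

**Lemma II.1.** $K(\mathcal F,f)$ is the least zone $D$ with $W(\mathcal F|D)\subseteq D$. It is the limit of $D_0=\emptyset$, $D_{k+1}=W(\mathcal F|D_k)$.

*Proof.* Suppose $W(\mathcal F|D)\subseteq D$. Fix a safe learner and its random bits, and suppose $z$ is the first pair outside $D$ that it executes. All models in $\mathcal F|D$ produce the same history up to this point. Follow the learner from $z$, and repeat the final loop if it closes the episode. This policy is safe for all of these models. Thus $z\in W(\mathcal F|D)\subseteq D$, a contradiction.

Conversely, the zones $D_k$ increase to a fixed point. Having observed $D_k$, a learner can run a safe episode from each pair of $D_{k+1}$ and close it at the first repeated state. Hence the fixed point is contained in $K(\mathcal F,f)$. ∎

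### B. Uncertain model and equilibrium

The *least uncertain model* of $\mathcal H$ is
$$\hat f_{\mathcal H}(z)=\{g(z):g\in\mathcal H\}.$$
When $\mathcal H$ consists of the Lipschitz selections of an initial uncertain model that agree with the data, this is the least uncertain model of [1].

A zone $D$ is *feasible* under $\hat f$ if $\operatorname{proj}_{\mathcal X}D\subseteq\mathrm X_{\rm cstr}$ and $\hat f(z)\subseteq\operatorname{proj}_{\mathcal X}D$ for all $z\in D$. Write $\mathrm Z^*(\hat f)$ for the maximum feasible zone. SEE computes
$$\mathrm Z_0=\emptyset,\qquad \mathrm Z_{k+1}=\mathrm Z^*(\hat f_{\mathcal F|\mathrm Z_k}).$$
These zones increase to the *equilibrium zone* $E=E(\mathcal F,f)$, which satisfies $E=\mathrm Z^*(\hat f_{\mathcal F|E})$.

SEE is a safe learner: it starts an episode at each new pair and stays in the current zone until a state repeats. Its running time is polynomial apart from the tests $x'\in\hat f_{\mathcal F|D}(z)$. These tests are in NP whenever membership in $\mathcal F$ can be checked in polynomial time.

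**Example 1 (The equilibrium is not the explorable zone).** Take $\mathcal X=\{0,1,2,3\}$ with one action, and let state $3$ be violating. Let $\mathcal F$ consist of the $1$-Lipschitz maps with
$$g(0)\in\{1,2\},\qquad g(1)\in\{2,3\},\qquad g(2)=g(3)=2.$$
The possible values of $(g(0),g(1))$ are $(1,2)$, $(2,2)$, and $(2,3)$. No transition can be pruned, so the path $0\to1\to3$ leaves SEE with only state $2$. However, no single model contains this path, so starting at $0$ is safe. If $f(0)=1$, the explorable zone contains all three nonviolating states.

### C. Competitive exploration

An *instance* consists of $\mathcal X$, $\mathcal U$, $\mathrm X_{\rm cstr}$, and two priors $\mathcal F\subseteq\mathcal G$. The learner holds $\mathcal F$, and the benchmark holds the possibly weaker prior $\mathcal G$. The description of an instance lists all states and actions.

**Definition II.2 (Competitiveness).** A learner that is safe for $\mathcal F$ is *competitive* if it executes every pair of $K(\mathcal G,f)$ for every $f\in\mathcal F$. A learner has *recall* $\eta$ if, for every $f\in\mathcal F$, it executes at least $\eta|K(\mathcal G,f)|$ distinct pairs with probability at least $2/3$. It is *efficient* if its run ends in polynomial time, with all episodes closed unless a violation occurred.

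Thus SEE is competitive exactly when
$$K(\mathcal G,f)\subseteq E(\mathcal F,f)\qquad\text{for all }f\in\mathcal F.$$
The choice $\mathcal G=\mathcal F$ asks for exact optimality. Other choices express approximate optimality.

The main example is a *Lipschitz instance with inflation* $\alpha$, where $\alpha\ge1$ is rational. Its states and actions are rational vectors. Given rational $L>0$, centers $c(z)$, and radii $r(z)\ge0$, let $\mathcal F_\alpha$ consist of the maps $g:\mathcal Z\to\mathcal X$ such that, for all $z,z'$,
$$\|g(z)-g(z')\|\le\alpha L\|z-z'\|,\qquad \|g(z)-c(z)\|\le\alpha r(z).\tag{1}$$
We set $\mathcal F=\mathcal F_1$ and $\mathcal G=\mathcal F_\alpha$. Norms are Euclidean unless stated otherwise. A known transition has radius zero.

## III. Witness of Failure

To treat all priors at once, we extract from a failure of SEE a combinatorial object that does not refer to any metric.

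### A. Components and witnesses

**Definition III.1 (Component).** A *component* $(P,Y,A,B)$ consists of finite sets $P$ and $Y$ and nonempty sets $A\subseteq B$ of maps $P\to Y$.

Given distinct inputs $p_1,\dots,p_m\in P$ and a labeling $\ell:Y\to\{0,\dots,m+1\}$, the *ladder game* is played against a fixed hidden map $h\in B$. At position $j\in\{1,\dots,m\}$, the player names an index $k\in\{j,\dots,m\}$. It observes $y=h(p_k)$ and moves to position $\ell(y)$. The game stops at positions $0$ and $m+1$. The player loses only by reaching $m+1$.

**Definition III.2 (Witness).** The inputs and labeling form a *witness of length $m$* if:

- **(W1)** For each $j$, some $a_j\in A$ satisfies $\ell(a_j(p_j))>j$.
- **(W2)** From position $1$, the player has a strategy that loses against no $h\in B$.

Under (W1), each step toward a loss is possible even with the stronger prior. Under (W2), the loss can be avoided even with the weaker prior.

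**Lemma III.1.** Suppose $K(\mathcal G,f)\not\subseteq E$, where $E=E(\mathcal F,f)$. Then the component $(\mathcal Z,\mathcal X,\mathcal F|E,\mathcal G|E)$ has a witness.

*Proof.* Put $A=\mathcal F|E$ and $B=\mathcal G|E$. By Lemma II.1, there is a pair $z\in W(B)\setminus E$.

Compute $E=\mathrm Z^*(\hat f_A)$ by elimination. Start with $\mathrm X_{\rm cstr}\times\mathcal U$, and repeatedly delete one pair that has a possible successor at which no pair remains. Let $p_1,\dots,p_m$ be the deleted pairs in reverse order of deletion. Define
$$\ell(x)=\begin{cases}0,&x\in\operatorname{proj}_{\mathcal X}E,\\ m+1,&x\notin\mathrm X_{\rm cstr},\\ \min\{j:p_j\text{ has state }x\},&\text{otherwise.}\end{cases}$$
When $p_j$ is deleted, one of its successors is violating or has had all its pairs deleted earlier. Its label exceeds $j$, which gives (W1).

The pair $z$ is on the list. Start the ladder game with its index and follow a policy that is safe for $B$. If the observed state $x$ has $1\le\ell(x)\le m$, every pair $(x,u)$ is on the list with index at least $\ell(x)$. The next move of the policy is therefore legal. The policy never reaches a violating state, which gives (W2). ∎

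If a witness exists, then $|A|\ge2$. Otherwise (W1) would force a loss against the only member of $A$.

### B. Networks

**Definition III.3 (Network).** A *network* over $(P,Y,A,B)$ is an instance with $\mathcal U=\{0,1\}$ and the following structure.

1. For each of finitely many *copies* $i$, it has input states $(i,p)$, $p\in P$, and output states $(i,y)$, $y\in Y$. Its other states are *relays*, one of which is a violating state $\bot$.
2. The pair $((i,p),0)$, called a *query*, leads to $(i,g_i(p))$. Action $1$ at an input state leads to $\bot$.
3. All other transitions are known. They and the constrained set may be chosen freely.
4. The maps $g_i$ range independently over $A$ in the learner's prior and over $B$ in the benchmark's prior.

**Definition III.4 (Closed family).** A family of instances is *closed* if the following holds for each of its instances, each $f\in\mathcal F$, and each zone $D$. Networks over $(\mathcal Z,\mathcal X,\mathcal F|D,\mathcal G|D)$ can be written in polynomial time as instances of the family, up to renaming states and actions.

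Closedness says that partly observed systems can be reused as independent subsystems. Section V verifies it for Lipschitz priors and for priors given by finite lists.

## IV. Hardness of Improving on the Equilibrium

### A. Construction

Fix a component with a witness of length $m$. Let
$$\Phi=Q_1v_1\cdots Q_Nv_N\,\varphi$$
be a quantified Boolean formula, with $\varphi$ a conjunction of nonempty clauses. Deciding its truth is PSPACE-complete [18]. A *prefix* $(b_1,\dots,b_s)$ is called true or false according to the value of the formula left after substituting it.

We may assume that $\varphi$ is unchanged when all variables are complemented. To arrange this, add a leading existential variable $v_0$ and replace $\varphi(v)$ by
$$(v_0\vee\varphi(v))\wedge(\neg v_0\vee\varphi(\bar v)).$$
This preserves truth and doubles the number of clauses. The complement of a true prefix is now true. In particular, if $\Phi$ is true, there are true prefixes of every positive length ending in either bit.

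The learner makes binary selections through its action at a relay. The environment makes them through *switches*. A switch is a private copy of the component, entered at an input on which two members of $A$ differ. One of these two outputs leads to the first option, and all other outputs lead to the second. Selections among more options use binary trees of relays or of switches.

Take the complete $2N$-ary tree with leaves at level $0$ and root at level $m$. The children of a node $t$ are denoted $t[s,b]$, where $1\le s\le N$ and $b\in\{0,1\}$. A node counts as its own ancestor and as lying below itself. Each node has an entry relay $\mathrm{in}(t)$ and an exit relay $\mathrm{out}(t)$. Each leaf $i$ carries a *main copy* of the component, and $\mathrm{in}(i)$ leads directly to $\mathrm{out}(i)$.

From the entry of a node $t$ at level $j\ge1$, the trajectory proceeds as follows.

1. For $s=1,\dots,N$, a bit $b$ is selected, by the learner if $Q_s=\forall$ and by a switch if $Q_s=\exists$. The trajectory moves to $\mathrm{in}(t[s,b])$. Both $\mathrm{out}(t[s,0])$ and $\mathrm{out}(t[s,1])$ lead to the next selection, or to step 2 if $s=N$.
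2. The learner selects a clause, and switches select one of its literals. The child $t[s,b]$ for which $v_s=b$ *falsifies* this literal is called *opened*.
3. The learner either moves to $\mathrm{out}(t)$, or selects a leaf $i$ below the opened child and moves to the input $(i,p_j)$.

An output $(i,y)$ of a main copy leads to a safe absorbing state $\top$ if $\ell(y)=0$. Otherwise it leads to the exit of the ancestor of $i$ at level $\ell(y)-1$. The exit of the root is $\bot$. The violating states are $\bot$ and all inputs not used above. Finally, we add *start states* that lead to the entry of the root. Except at inputs and at the learner's selections, both actions have the same effect.

The state does not record the assignment, so each node needs only polynomially many relays and switches. Apart from the start states, the network has $|\Phi|^{O(m)}(|P|+|Y|)$ states.

In the rest of this section, $\mathcal F$ and $\mathcal G$ are the priors of this network. Let $T$ be the zone of pairs at $\top$ and at the main outputs labeled $0$. From a pair outside $T$, known transitions only move forward through the tree. Hence the trajectory reaches a query or a violation before it can repeat a state.

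### B. False formulas

We first show that a false formula lets the learner keep the environment from ever leaving the root.

**Proposition IV.1.** If $\Phi$ is false, every pair at a start state belongs to $W(\mathcal G)$.

*Proof.* For each leaf $i$, let $B_i\subseteq B$ be the maps consistent with the answers of its main copy so far. Call an index $k$ *good at $i$* if some ladder strategy that begins by naming $k$ loses against no member of $B_i$. Good indices have three properties.

- Every leaf initially has one, by (W2).
- A good index stays good, because $B_i$ only shrinks.
- Suppose a good index is queried and the answer is $y$. Then either $\ell(y)=0$, or some index $k$ with $\ell(y)\le k\le m$ is good afterward, namely the next move of the strategy.

Call a node at level $j$ *charged* if some leaf below it has been entered and has a good index greater than $j$. Call $t[s,b]$ *prepared* if there is a false prefix $(b_1,\dots,b_{s-1},b)$ such that $t[s',b_{s'}]$ is charged for every $s'<s$. Call a node *ready* if all its ancestors other than the root are prepared. Each of these properties persists once it holds.

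We construct a policy that maintains two invariants.

- **(I1)** Whenever the trajectory is at $\mathrm{in}(t)$, the node $t$ is ready.
- **(I2)** Whenever it is at $\mathrm{out}(t)$, the node $t$ is ready and charged.

The root is ready at the outset. A leaf is charged as soon as it is entered, so the move from its entry to its exit preserves (I2).

Consider an internal node $t$ at level $j$. Just before the selection of $v_s$, the node $t$ is ready, and there is a false prefix of length $s-1$ whose corresponding children are all charged. For $s=1$ this follows from (I1) and the falsity of $\Phi$. For $s>1$ it follows from (I2) at the child just exited.

If $Q_s=\forall$, the learner selects a bit that keeps this prefix false. If $Q_s=\exists$, both bits keep it false. In either case the child entered is prepared, so (I1) holds.

At step 2, invariant (I2) at the last child gives an assignment that falsifies $\varphi$ and whose corresponding children are all charged. The learner selects a clause violated by this assignment. Whichever literal is selected, the opened child is one of these charged children. It has level $j-1$, so it contains an entered leaf $i$ with a good index $k\ge j$.

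If $k>j$, then $t$ is charged, and the learner moves to $\mathrm{out}(t)$. If $k=j$, the learner queries $(i,p_j)$ and receives some $y$. If $\ell(y)=0$, the trajectory is absorbed safely. Otherwise $i$ has a good index at least $\ell(y)$, so its ancestor at level $\ell(y)-1$ is charged. That ancestor is ready because $i$ was ready when it was entered. Thus (I2) holds, even if the answer sends the trajectory backward.

The root is never charged, since no index exceeds $m$. By (I2), its exit is never reached. The policy takes action $0$ at inputs and never enters an unused input, so it is safe. ∎

### C. True formulas

When the formula is true, the environment never has to answer twice in the same copy. Dependence within a copy then gives the learner no protection.

**Proposition IV.2.** If $\Phi$ is true, then $K(\mathcal F,f)=T$ for every $f\in\mathcal F$.

*Proof.* The transitions in $T$ are known and safe. By Lemma II.1, it suffices to prove $W(\mathcal F)\subseteq T$.

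Fix a policy starting outside $T$. Unless it violates the constraint earlier, it makes a first query. Let $t_0$ be the node that owns the queried switch or main copy. We construct a model that forces a violation, choosing the map of each copy when it is first queried.

We store true prefixes at internal nodes, initially as follows.

- If $t_0$ lies below $t[s,b]$, store at $t$ a true prefix of length $s$ ending in $b$.
- If the first query selects $v_s$, store at $t_0$ any true prefix of length $s-1$.
- If it belongs to a selection of a literal, store at $t_0$ a satisfying assignment that makes some literal reachable from this switch true.

These choices exist by the symmetry of $\varphi$. A node entered later starts with the empty prefix.

Each selected bit is appended to the prefix of its node. A bit selected by the learner keeps the prefix true. A variable switch is set so that it does too. In step 2, the switches are set to select a literal that is true under the stored assignment. A main query $(i,p_j)$ is answered by setting $g_i=a_j$.

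By (W1), this answer leads to the exit of an ancestor of $i$ at level at least $j$. The trajectory therefore never moves backward. No switch is used twice, and step 3 of a node is followed by leaving that node permanently.

We must check that a main copy queried in step 3 of a node $t$ has not been queried before. It lies below the opened child, which disagrees with the assignment stored at $t$. That child does not contain $t_0$, and it has not been entered since the first query. Step 3 of a proper ancestor of $t$ has not yet occurred. These exhaust the ways in which the copy could have been queried earlier.

Thus each copy receives at most one map from $A$. Assigning arbitrary members of $A$ to the other copies gives a model in $\mathcal F$. Under this model the policy produces the constructed trajectory, which moves forward until it reaches $\bot$. ∎

The model just constructed depends on the policy. For existential formulas, a bounded number of models suffices, which lets us treat learners that accept some risk.

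**Proposition IV.3.** Suppose all quantifiers are existential and $\Phi$ is true. Then a learner that is $\delta$-safe for $\mathcal F$ makes a query with probability at most $m2^m\delta$.

*Proof.* Let $\pi^0$ be a satisfying assignment and $\pi^1$ its complement. For $\sigma\in\{0,1\}^m$ and $k\in\{1,\dots,m\}$, define a model $g^{\sigma,k}\in\mathcal F$ as follows.

Every node at level $j$ uses the assignment $\pi^{\sigma_j}$. Its variable switches follow this assignment. Each of its literal switches points toward a true literal whenever one is reachable. For a leaf $i$, consider the highest node at which the path from the root to $i$ takes a child that disagrees with the node's assignment. If this node has level $j$, set $g_i=a_j$. If there is no such node, set $g_i=a_k$.

Given a query $z$ at a nonviolating state, choose $\sigma$ so that the path to its node agrees at every step. If $z$ is a literal switch, also choose the bit of $\sigma$ at its level so that a reachable literal is true. If $z$ is a main query with input $p_j$, take $k=j$.

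Under this model, a trajectory from $z$ enters only agreeing children and opens only disagreeing ones. Every later main query at level $j$ is therefore answered by $a_j$. All trajectories from $z$ move forward to $\bot$. In particular, the episode cannot be closed before the violation, because closing it would exhibit a safe loop reachable from $z$.

We have split the queries into at most $m2^m$ classes, each fatal under one fixed model. Before its first query, the learner observes nothing that depends on the model. Hence its first query lies in any given class with probability at most $\delta$. ∎

### D. Optimality of the equilibrium

We can now prove the main theorem.

**Theorem IV.1 (Dichotomy).** For any closed family, either SEE is competitive on every instance, or all of the following hold.

1. Given an instance, $f\in\mathcal F$, and a pair $z$, it is PSPACE-hard to distinguish $z\in K(\mathcal G,f)$ from $z\notin K(\mathcal F,f)$.
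2. For every $\varepsilon\in(0,1]$, no efficient safe learner has recall $|\mathcal Z|^{\varepsilon-1}$ on all instances, unless $\mathrm{BPP}=\mathrm{PSPACE}$.
3. There is a constant $\delta>0$ such that the same is true of efficient $\delta$-safe learners, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Suppose SEE fails on one instance. Lemma III.1 gives a fixed component with a witness of some length $m$. Since $m$ is constant and the family is closed, the network of a formula $\Phi$ can be written as an instance of the family in polynomial time. Let $f$ use $a_1$ in every copy, and let $z$ be a pair at a start state. Propositions IV.1 and IV.2 give the first claim.

For the second, let $n_0$ be the number of states other than start states, and use $\lceil(4n_0)^{1/\varepsilon}\rceil$ start states. If $\Phi$ is false, then $|K(\mathcal G,f)|\ge|\mathcal Z|/2$, and hence
$$|\mathcal Z|^{\varepsilon-1}|K(\mathcal G,f)|\ge|\mathcal Z|^\varepsilon/2>2n_0\ge|T|.$$
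Simulate the learner on $f$. If $\Phi$ is false, it executes a pair outside $T$ with probability at least $2/3$. It must then make a query before closing that episode. If $\Phi$ is true, it never makes a query. This decides $\Phi$ in randomized polynomial time.

For the third claim, use existential formulas and put $\delta=1/(6m2^m)$. If $\varphi$ is unsatisfiable, the probability of a query is at least $2/3-\delta\ge1/2$. If it is satisfiable, this probability is at most $1/6$ by Proposition IV.3. Repeating the simulation decides satisfiability with bounded error. ∎

In the first alternative, $K(\mathcal G,f)\subseteq E(\mathcal F,f)\subseteq K(\mathcal F,f)$, so SEE itself solves the problem in claim 1. In the second, even a satisfiability solver is unlikely to help. An efficient safe learner with that recall and an NP oracle would give $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$.

## V. Consequences for Specific Priors

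### A. Finite lists of local models

Suppose each subsystem is known to follow one model from a fixed finite list.

**Corollary V.1.** Fix a component, and consider all networks over it in which the answers to some queries are given in advance. Either SEE is efficient and competitive on all of them, or the three claims of Theorem IV.1 hold.

*Proof.* Conditioning on data only reveals more answers. A network over such a network is again of the same form. Its copies are indexed by an outer and an inner copy, and the inputs that represent known inner transitions become relays. Thus the family is closed. The least uncertain model is computed by enumerating $A$ separately in each copy, so SEE is efficient. ∎

### B. Lipschitz priors on finite state spaces

Call a component *Lipschitz* if $P,Y\subset\mathbb Q^n$ and the sets $A$ and $B$ are defined by (1) with factors $1$ and $\alpha$.

**Lemma V.1.** Networks over a Lipschitz component can be written in polynomial time as Lipschitz instances with inflation $\alpha$, states in $\mathbb Q^n$, and two actions. Consequently, the Lipschitz instances with inflation $\alpha$ form a closed family.

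*Proof.* Choose an integer $\Delta\ge1$ such that $P$, $Y$, and all inflated balls lie within distance $\Delta$ of the origin. Represent the outputs of a copy by a translate of $Y$, its inputs by a translate of $\lambda P$ with $0<\lambda\le1$, and each relay by a point. Place these clusters at successive multiples of $3\Delta$ along one axis.

Use the Lipschitz constant $L/\lambda$. Give known transitions radius zero, and give each query its original ball translated to the corresponding output cluster. Even after inflation, this ball meets no other cluster.

Let $\mu\in(0,1]$ be a rational lower bound on the distances between distinct points of $Y$. Two distinct pairs are at least $\mu$ apart unless they have the same action and lie in the same input cluster. Choose $\lambda$ so that $L\mu/\lambda$ exceeds the diameter of the state space. The Lipschitz condition can then bind only within an input cluster at a fixed action. At action $1$ the map is constant. At action $0$ the condition is exactly that of the component.

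For closedness, express the data as balls of radius zero, and regard $P=\mathcal Z$ and $Y=\mathcal X\times\{0\}$ as subsets of the same space. ∎

**Theorem V.1 (Complexity of the explorable zone).** Deciding $z\in K(\mathcal F_1,f)$ for Lipschitz instances is PSPACE-complete, even with scalar states and two actions. For every fixed inflation $\alpha\ge1$, the three claims of Theorem IV.1 hold with states in the plane and two actions.

*Proof.* For membership in PSPACE, use the iteration of Lemma II.1. Membership in $W(\mathcal F_1|D)$ is decided by a game of at most $|\mathcal X|$ rounds. The learner chooses actions, and its opponent chooses successors that keep the history consistent with some model. The game ends at a violation or at the first repeated state. Consistency is an NP question, so the game tree can be searched in polynomial space.

Hardness for scalar states follows from Example 1, Lemmas III.1 and V.1, and the proof of Theorem IV.1.

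For general $\alpha$, fix an integer $q>\alpha$ and take
$$P=\{0,\dots,q^2\}\times\{0\},\qquad Y=\{0,\dots,q^2\}\times\{0,q\},$$
with $L=1$, $c(p)=p$, and $r(p)=q$. Adjacent inputs have images at distance at most $\alpha<q$. Thus every map in $B$ takes all its values in a single row of $Y$.

Let $p_1=(0,0)$ and $p_2=(q^2,0)$. Set $\ell(0,0)=2$, $\ell(q^2,q)=3$, and $\ell=0$ elsewhere. The maps $p\mapsto p$ and $p\mapsto p+(0,q)$ give (W1). For (W2), name index $1$. The answer is not $(q^2,q)$, since $\alpha q<q^2$. If the answer is $(0,0)$, the hidden map lies in the lower row and can never produce a loss. Otherwise the game stops at position $0$. The reductions in Theorem IV.1 now apply through Lemma V.1. ∎

### C. A sharp threshold on grids

The last witness relies on a gap between two rows of states. On a full grid there are no such gaps, and both sides of the dichotomy occur.

A *grid instance* is a Lipschitz instance in which $\mathcal X$ is a product of integer intervals, the actions are integer vectors, and both norms are maximum norms. We require $c(z)\in\mathcal X$ and integer $L$ and $r(z)$. The benchmark uses the integers $\lceil\alpha L\rceil$ and $\lceil\alpha r(z)\rceil$. Put
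$$\kappa=3+2\sqrt2=(1+\sqrt2)^2.$$

We need an integer form of McShane's extension theorem [19].

**Lemma V.2.** Let finitely many $z_s\in\mathcal Z$, $c_s\in\mathcal X$, and $r_s\in\mathbb N$ be given, and let $\Lambda\in\mathbb N$. There is a $\Lambda$-Lipschitz map $g:\mathcal Z\to\mathcal X$ with $\|g(z_s)-c_s\|\le r_s$ for all $s$ if and only if
$$\|c_s-c_{s'}\|\le r_s+r_{s'}+\Lambda\|z_s-z_{s'}\|\qquad\text{for all }s,s'.$$

*Proof.* Necessity is the triangle inequality. For sufficiency, define each coordinate of $g(z)$ as $\min_s(c_s+r_s+\Lambda\|z-z_s\|)$, using the corresponding coordinate of $c_s$, and truncate at the top of the interval. This is integer-valued and $\Lambda$-Lipschitz. Its value at $z_s$ is at most $c_s+r_s$, and by the hypothesis it is at least $c_s-r_s$. ∎

In particular, SEE is efficient on grids. The next lemma gives the easy side of the threshold.

**Lemma V.3.** SEE is competitive on grid instances with $\alpha\ge\kappa$.

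*Proof.* Express the data on $E$ as balls of radius zero, and put $A=\mathcal F|E$ and $B=\mathcal G|E$. By Lemma II.1, it suffices to show $W(B)\subseteq E$.

The elimination in Lemma III.1 gives $p_1,\dots,p_m$, a labeling $\ell$, and maps $a_j$ satisfying (W1). Define
$$\rho(z)=\min_{w\in\mathcal Z}\bigl(r(w)+L\|z-w\|\bigr).$$
Fix a policy starting at a listed pair. When it plays $z$, let $k$ be the largest index with $L\|z-p_k\|\le\sqrt2\rho(z)$, and answer $y=a_k(p_k)$. Since $\ell(y)>k$, all later pairs are listed and have index greater than $k$. Thus a violation occurs within $m$ steps, and every later pair $z'$ satisfies
$$L\|z-z'\|>\sqrt2\rho(z).\tag{2}$$
For every $w$, we have
$$\|y-c(w)\|\le r(w)+L\|p_k-w\|\le(1+\sqrt2)\bigl(r(w)+L\|z-w\|\bigr).\tag{3}$$
Let $y'$ be the answer at a later pair $z'$. Apply (3) to both answers with $w$ attaining $\rho(z)$, and then use (2):
$$\|y-y'\|\le(1+\sqrt2)\bigl(2\rho(z)+L\|z-z'\|\bigr)\le\kappa L\|z-z'\|.$$
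The prior balls are pairwise compatible because $A\ne\emptyset$. By Lemma V.2, one model in $B$ gives all these answers, so the policy is unsafe. ∎

For the hard side, we need a witness whose length does not depend on $L$. The recurrence used below is of the kind found in linear search [20] and in the feedback limit $3/2+\sqrt2$ of Xie and Guo [17].

Given integers $0<d_1<\dots<d_m$, choose $n$ with $2^n\ge m$ and distinct vectors $e_1,\dots,e_m\in\{\pm1\}^n$. For a positive integer $L$ with $\alpha L$ integral, put $R=6d_mL$. Define a Lipschitz component in the maximum norm by
$$P=\{p_j=(d_j,0,\dots,0)\}_{j=1}^m,\quad Y=\mathbb Z^n\cap[-R,R]^n,\quad c(p_j)=0,\quad r(p_j)=Ld_j.\tag{4}$$
Give $y_j=Ld_je_j$ the label $j+1$, and give all other outputs the label $0$.

**Lemma V.4.** If $1\le\alpha<\kappa$, the integers $d_1,\dots,d_m$ can be chosen independently of $L$ so that this is a witness.

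*Proof.* The maps $a_j(p_k)=Ld_ke_j$ give (W1).

Choose $\theta>1$ with $\beta=\alpha\theta<\kappa$. Let the $d_j$ be consecutive integers, starting high enough that $d_{j+1}\le\theta d_j$. We choose $m$ at the end. Let the player always name its current position, and suppose that it loses against some $h\in B$.

Every answer in this play is some $y_j$, and we call $d_j$ its size. Let $q_0<q_1<\dots<q_H=d_m$ be the successive record sizes, and put $S_i=q_0+\dots+q_i$. Up to and including the query that produces $q_{i+1}$, all queried inputs have first coordinate at most $\theta q_i$.

Setting $h(0)=0$ preserves the Lipschitz constant $\alpha L$. Walk along the axis from $0$ through the inputs that produced $q_0,\dots,q_{i+1}$. For $j\ne k$ we have $\|y_j-y_k\|=L(d_j+d_k)$. Hence the image of this walk has length at least $L(2S_i+q_{i+1})$, in whatever order the records are met. It follows that
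$$2S_i+q_{i+1}\le\beta q_i\qquad(0\le i<H).\tag{5}$$

Put $w_i=S_i/q_i$. For $i<H$, inequality (5) gives $w_i<\beta/2$ and
$$w_{i+1}-w_i\ge1+\frac{w_i}{\beta-2w_i}-w_i=\frac{2w_i^2-(\beta+1)w_i+\beta}{\beta-2w_i}\ge\frac\gamma\beta,$$
where $\gamma=(6\beta-\beta^2-1)/8$ is the minimum of the quadratic numerator. Since $1<\beta<\kappa$, we have $\gamma>0$. Therefore $H\le H_0:=1+\beta^2/(2\gamma)$.

Finally, $q_0\le\alpha d_1$ and $q_{i+1}\le\beta q_i$, so $d_m\le\beta^{H_0+1}d_1$. Choosing $m$ large enough makes this impossible and proves (W2). ∎

**Theorem V.2 (Computational threshold).** Consider grid instances with a fixed rational inflation $\alpha\ge1$.

1. If $\alpha>3+2\sqrt2$, SEE is efficient and competitive in every dimension.
2. If $\alpha<3+2\sqrt2$, then in some fixed dimension, with two actions, the three claims of Theorem IV.1 hold with $\varepsilon=1$.

*Proof.* The first part follows from Lemmas V.2 and V.3.

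For the second, build the network of $\Phi$ over the component (4), with one start state. Let $M$ be the total number of its relays and copies. This number is polynomial in $|\Phi|$ and independent of $L$. Choose the least integer $L\ge31d_mM^2$ with $\alpha L$ integral, and set
$$\mathcal X=\mathbb Z^n\cap\bigl([-L,4RM]\times[-R,R]^{n-1}\bigr),\qquad\mathcal U=\{0,L\}.$$
Here action $L$ plays the role of action $1$. Since $n$ is fixed, the grid has polynomial size. Its diameter is at most $5RM=30d_mML$.

Center the output box of the $i$-th copy at $(3Ri,0,\dots,0)$. Place the relays and the translates of $P$ on the segment $[-L,0]$ of the first axis, with gaps of at least $30d_mM$ between them. The choice of $L$ leaves enough room. Give known transitions radius zero, and give queries the translated balls from (4). These stay inside their output boxes after inflation. Declare every other grid state violating, and give its transitions balls that contain the whole grid.

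All known transitions end on the segment, which has length $L$, so they satisfy the Lipschitz condition among themselves. A query is at distance at least $30d_mM$ from every network pair other than the queries of its own copy. At that distance the Lipschitz condition is automatic. Within a copy, it is the condition of the component.

By Lemma V.2, every model of either network prior extends to a model of the corresponding grid prior. Conversely, every grid model restricts to a network model. The added states cannot be visited without a violation. Thus the grid instance and the network admit the same exploration, and the reductions in Theorem IV.1 apply. ∎

The same construction applies to scalar systems on a full integer interval with Euclidean distances, for every $\alpha<1+\sqrt2$. Take $n=1$, $m=2$, and integers with
$$\alpha d_1<d_2,\qquad \alpha(d_2-d_1)<d_1+d_2.$$
These exist because $\alpha^2-2\alpha-1<0$. The first inequality excludes $h(p_1)=y_2$. The second excludes $h(p_2)=y_2$ when $h(p_1)=y_1$. Hence (W2) holds. Passing to the Euclidean norm on $\mathcal Z$ preserves the distances within an input cluster and does not decrease the others, so the embedding is unchanged.

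## VI. Discussion

### A. Meaning of optimality

Theorem IV.1 concerns guarantees over a family of instances. A learner can beat SEE on particular instances, as in Example 1, and doing so may be worthwhile in practice. What it cannot do efficiently is meet a competitive guarantee that SEE fails. This applies to every polynomial-time refinement, including methods that track the joint consistency of a bounded number of transitions.

The benchmark is compared with SEE using the exact least uncertain model. For Lipschitz priors in general this step uses an NP oracle, and [1] approximates it in practice. For finite lists and for grids with the maximum norm, no oracle is needed.

### B. Scope of the hard instances

The hard instances have irregular constrained sets and Lipschitz constants that grow with their size. The degree of the polynomial reduction depends on the witness and grows as $\alpha$ approaches $3+2\sqrt2$. Families that are not closed, such as systems with a fixed number of unknown parameters, are outside the dichotomy. We have also not determined the best inflation factor for Euclidean grids.

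## VII. Conclusion

The equilibrium between a feasible zone and an uncertain model is not the information-theoretic limit of safe exploration, but it is the computational limit in a precise worst-case sense. On every closed family, a single instance on which SEE misses a benchmark makes that benchmark PSPACE-hard to attain. For Lipschitz priors, this shows that the explorable zone is PSPACE-complete and gives a sharp transition to polynomial time on grids with the maximum norm.
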